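\documentclass{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[ruled]{algorithm2e}

\def\e{\varepsilon}
\def\vp{\varphi}
\def\cL{\mathcal L}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\pagestyle{headings}

\title{A Short Convergence Proof for the Fast Primal-Dual Gradient Method with Linear Equality and Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for the Fast Primal-Dual GM}
\institute{}
\maketitle

\begin{abstract}
We revisit the theorem of Chernov, Dvurechensky and Gasnikov on minimizing a strongly convex function under linear equalities and inequalities by a fast gradient method in the dual space. We give a short self-contained proof that uses no estimate sequence. A coordinatewise comparison bounds the norm of the accumulated constraint violation, and the convergence rates follow by squaring this bound and summing. Strong duality is obtained along the way. The algorithm and the assumptions are unchanged, and the bounds are at least as strong as the original ones.
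\end{abstract}

\section*{Introduction}

This paper concerns the problem
\[
(P_1)\qquad \min_{x\in Q}\ \{f(x):\ A_1x=b_1,\ A_2x\le b_2\}.
\]
Here $Q$ is a closed convex subset of a finite-dimensional normed space $E$, the linear operators $A_j$ map $E$ to Euclidean coordinate spaces $H_j$, and $f$ is $\nu$-strongly convex on $Q$ in the norm $\|\cdot\|_E$. Entropy-linear programming and regularized optimal transport are typical instances.

Chernov, Dvurechensky and Gasnikov \cite{CDG} run Nesterov's Fast Gradient Method (FGM) \cite{Nes} on the Lagrange dual of $(P_1)$ and average the minimizers of the Lagrangian. Their Theorem~1 shows that the duality gap, the objective error and the constraint violation of this average are all $O(1/k^2)$. Its proof starts by quoting the estimate-sequence inequality of \cite{Nes,DGN}, which contains the whole acceleration argument. It also uses strong duality without proof.

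The closest earlier analysis is by Necoara and Nedelcu \cite{NN}, who treat an inexact version of the same scheme under the Slater condition. They reach the primal bounds more directly, through a quadratic inequality for the violation, but they too start from the estimate-sequence inequality. Related methods have been analyzed by first proving a general theorem on acceleration \cite{NP,DGK}, or by maintaining an excessive gap condition \cite{NesGap,TC}. Recent work on primal-dual certificates treats unconstrained problems \cite{GW} or other algorithms on bounded domains \cite{BL}.

Our contribution is a proof of the theorem of \cite{CDG} that needs none of these results. Each iteration of the method computes two separate projections: a gradient step, with displacement $h_k$, and the projection $\zeta_k$ of a weighted sum of all past residuals. The estimate sequence serves to connect the two. We observe that it is enough to know
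\[
\|\zeta_k\|_2\le\|\zeta_{k-1}+\alpha_kh_k\|_2,
\]
where $\alpha_k$ is the current weight, and that this inequality can be read off coordinate by coordinate. Sections~\ref{S:prel} and~\ref{S:main} contain the complete proof. Section~\ref{S:comp} compares it with the earlier ones and credits the ingredients that it shares with them.

\section{Preliminaries}\label{S:prel}

\subsection{Notation}

We identify $H=H_1\times H_2$ with its dual and write its elements as $u=(u^{(1)},u^{(2)})$. The multipliers lie in the cone $\Lambda=\{u\in H:u^{(2)}\ge0\}$. The Euclidean projection onto $\Lambda$ is $[u]=(u^{(1)},u^{(2)}_+)$, where the subscript $+$ denotes the coordinatewise positive part. We write
\[
u\preceq v\quad\text{if}\quad u^{(1)}=v^{(1)}\ \text{ and }\ u^{(2)}\le v^{(2)}.
\]
Looking at one coordinate at a time, we see that
\begin{gather}
u\preceq[u],\qquad \la[u],[u]-u\ra=0,\label{eq:proj}\\
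u\preceq v\quad\Longrightarrow\quad\|[u]\|_2\le\|v\|_2.\label{eq:mono}
\end{gather}

Put $g(x)=(A_1x-b_1,A_2x-b_2)$, so that the constraints read $g(x)\preceq0$. As in \cite{CDG}, let $L=(\|A_1\|_{E\to H_1}^2+\|A_2\|_{E\to H_2}^2)/\nu>0$. Then
\begin{equation}
\|g(y)-g(x)\|_2^2\le\nu L\|y-x\|_E^2.\label{eq:L}
\end{equation}
Let $Opt[P_1]$ be the optimal value of $(P_1)$. An $(\e_f,\e_{eq},\e_{in})$-solution is a point $\hat x\in Q$ with
\[
|f(\hat x)-Opt[P_1]|\le\e_f,\quad\|A_1\hat x-b_1\|_2\le\e_{eq},\quad\|(A_2\hat x-b_2)_+\|_2\le\e_{in}.
\]

\subsection{Dual Problem}

Let $\cL(x,\lambda)=f(x)+\la\lambda,g(x)\ra$, and let $x(\lambda)$ minimize $\cL(\cdot,\lambda)$ over $Q$. In minimization form, the dual problem is
\[
(P_2)\qquad\min_{\lambda\in\Lambda}\vp(\lambda),\qquad\vp(\lambda)=-\min_{y\in Q}\cL(y,\lambda).
\]
By definition $f(x)+\vp(\mu)\ge-\la\mu,g(x)\ra$ for $x\in Q$. Hence
\begin{equation}
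f(x)+\vp(\mu)\ge-\la\mu,u\ra\qquad\text{if }x\in Q,\ \mu\in\Lambda,\ g(x)\preceq u.\label{eq:weak}
\end{equation}

Fix $\lambda$ and put $x=x(\lambda)$. Strong convexity at the minimizer gives\footnote{For $0<t<1$ we have $\cL(x,\lambda)\le\cL(x+t(y-x),\lambda)\le(1-t)\cL(x,\lambda)+t\cL(y,\lambda)-\frac\nu2t(1-t)\|y-x\|_E^2$. Subtract $\cL(x,\lambda)$, divide by $t$ and let $t\to0$.} $\cL(y,\lambda)\ge\cL(x,\lambda)+\frac\nu2\|y-x\|_E^2$ for $y\in Q$. With $v=g(y)-g(x)$ and any $h\in H$, it follows from \eqref{eq:L} that
\[
\cL(x,\lambda+h)-\cL(y,\lambda+h)\le-\tfrac1{2L}\|v\|_2^2-\la h,v\ra\le\tfrac L2\|h\|_2^2.
\]
The left side vanishes at $y=x$, so maximizing over $y$ yields
\begin{equation}
0\le\cL(x,\lambda+h)+\vp(\lambda+h)\le\tfrac L2\|h\|_2^2.\label{eq:smooth}
\end{equation}
The middle expression equals $\vp(\lambda+h)-\vp(\lambda)+\la h,g(x)\ra$, so $\nabla\vp(\lambda)=-g(x)$.

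Now take the projected gradient step $\eta=[\lambda+g(x)/L]$ and put $h=\eta-\lambda$. For $u=\lambda+g(x)/L$, the relations \eqref{eq:proj} say that $g(x)\preceq Lh$ and $\la\eta,g(x)\ra=L\la\lambda+h,h\ra$. Inserting the latter into \eqref{eq:smooth}, we have
\begin{equation}
g(x)\preceq Lh,\qquad f(x)+\vp(\eta)\le-L\la\lambda,h\ra-\tfrac L2\|h\|_2^2.\label{eq:step}
\end{equation}

\subsection{Main Assumptions}\label{S:assum}

The assumptions are those of \cite{CDG}.
\begin{enumerate}
\item The minimizer $x(\lambda)$ exists and is available for every $\lambda$.
\item Problem $(P_2)$ has a solution $\lambda^*$, and $R_1,R_2>0$ satisfy $\|\lambda^{*(j)}\|_2\le R_j$.
\end{enumerate}
We put $R=(R_1^2+R_2^2)^{1/2}$, so that $\|\lambda^*\|_2\le R$.

These assumptions imply strong duality. Indeed, for the step from $\lambda=\lambda^*$, \eqref{eq:weak} and \eqref{eq:step} give
\[
-L\la\lambda^*,h\ra\le f(x)+\vp(\lambda^*)\le f(x)+\vp(\eta)\le-L\la\lambda^*,h\ra-\tfrac L2\|h\|_2^2.
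\]
Thus $h=0$, the point $x$ is feasible, and $f(x)=-\vp(\lambda^*)$. By \eqref{eq:weak} with $u=0$, no feasible point has a smaller value. Therefore
\begin{equation}
Opt[P_1]=-\vp(\lambda^*).\label{eq:strong}
\end{equation}

\section{Algorithm and Theoretical Analysis}\label{S:main}

Let $\alpha_k=\frac{k+1}2$ and $C_k=\sum_{i=0}^k\alpha_i=\frac{(k+1)(k+2)}4$, so that $\alpha_k^2\le C_k$. Algorithm~\ref{alg} is the method of \cite{CDG}. There $\eta_k$ and $\zeta_k$ are defined as the minimizers over $\lambda\in\Lambda$ of two quadratics, which up to additive constants are
\[
\la\nabla\vp(\lambda_k),\lambda\ra+\tfrac L2\|\lambda-\lambda_k\|_2^2
\quad\text{and}\quad
\sum_{i=0}^k\alpha_i\la\nabla\vp(\lambda_i),\lambda\ra+\tfrac L2\|\lambda\|_2^2.
\]
We write these minimizers as projections. As in \cite{CDG}, iterations are counted by the index $k$ of the output $\hat x_k$.

\begin{algorithm}[ht]
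\SetAlgoNoLine
\DontPrintSemicolon
\KwIn{Tolerances $\tilde\e_f,\tilde\e_{eq},\tilde\e_{in}>0$.}
$\lambda_0=0$\;
\For{$k=0,1,2,\dots$}{
$x_k=x(\lambda_k)$, \quad $\hat x_k=\frac1{C_k}\sum_{i=0}^k\alpha_ix_i$\;
$\eta_k=\big[\lambda_k+\frac1Lg(x_k)\big]$, \quad $\zeta_k=\big[\frac1L\sum_{i=0}^k\alpha_ig(x_i)\big]$\;
$\lambda_{k+1}=(\alpha_{k+1}\zeta_k+C_k\eta_k)/C_{k+1}$\;
Stop and return $\hat x_k$ if $|f(\hat x_k)+\vp(\eta_k)|\le\tilde\e_f$, $\|A_1\hat x_k-b_1\|_2\le\tilde\e_{eq}$ and $\|(A_2\hat x_k-b_2)_+\|_2\le\tilde\e_{in}$\;
}
\caption{Fast Primal-Dual Gradient Method of \cite{CDG}}\label{alg}
\end{algorithm}

We denote the constraint violation by
\[
r_k=[g(\hat x_k)]=\big(A_1\hat x_k-b_1,\ (A_2\hat x_k-b_2)_+\big).
\]
Since $g$ is affine, $\zeta_k=C_kr_k/L$.

\begin{theorem}\label{Th}
Under the assumptions of Subsection~\ref{S:assum}, the sequences of Algorithm~\ref{alg} satisfy, for every $k\ge0$,
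\begin{equation}
\|r_k\|_2\le\frac{2LR}{C_k},\qquad
-\frac{2LR^2}{C_k}\le f(\hat x_k)-Opt[P_1]\le f(\hat x_k)+\vp(\eta_k)\le0.\label{eq:rates}
\end{equation}
In particular, the algorithm stops no later than at iteration
\[
N_{stop}=\max\left\{\left\lceil\sqrt{\frac{8LR^2}{\tilde\e_f}}\right\rceil,\left\lceil\sqrt{\frac{8LR^2}{R_1\tilde\e_{eq}}}\right\rceil,\left\lceil\sqrt{\frac{8LR^2}{R_2\tilde\e_{in}}}\right\rceil\right\}-1,
\]
and $\hat x_k$ is an $(\e_f,\e_{eq},\e_{in})$-solution of $(P_1)$ for every $k\ge N$, where
\[
N=\max\left\{\left\lceil\sqrt{\frac{16LR^2}{\e_f}}\right\rceil,\left\lceil\sqrt{\frac{8LR^2}{R_1\e_{eq}}}\right\rceil,\left\lceil\sqrt{\frac{8LR^2}{R_2\e_{in}}}\right\rceil\right\}-1.
\]
\end{theorem}

\begin{proof}
Put $h_k=\eta_k-\lambda_k$, $C_{-1}=0$ and $\zeta_{-1}=\eta_{-1}=0$. We have $\frac1L\sum_{i<k}\alpha_ig(x_i)\preceq\zeta_{k-1}$ by \eqref{eq:proj}, and $\frac1L\alpha_kg(x_k)\preceq\alpha_kh_k$ by \eqref{eq:step}. Adding these relations and applying \eqref{eq:mono} gives
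\begin{equation}
\|\zeta_k\|_2\le\|\zeta_{k-1}+\alpha_kh_k\|_2.\label{eq:key}
\end{equation}
We square this and use $\alpha_k\zeta_{k-1}=C_k\lambda_k-C_{k-1}\eta_{k-1}$ and $\alpha_k^2\le C_k$, both valid for all $k\ge0$. Then we apply \eqref{eq:step}, and \eqref{eq:weak} with $u=Lh_k$:
\begin{align}
\tfrac L2\big(\|\zeta_k\|_2^2-\|\zeta_{k-1}\|_2^2\big)
&\le C_k\big(L\la\lambda_k,h_k\ra+\tfrac L2\|h_k\|_2^2\big)-C_{k-1}L\la\eta_{k-1},h_k\ra\notag\\
&\le-C_k\big(f(x_k)+\vp(\eta_k)\big)+C_{k-1}\big(f(x_k)+\vp(\eta_{k-1})\big).\label{eq:tele}
\end{align}
Summing over the iterations and using the convexity of $f$, we get
\[
\tfrac L2\|\zeta_k\|_2^2\le-\sum_{i=0}^k\alpha_if(x_i)-C_k\vp(\eta_k)\le-C_k\big(f(\hat x_k)+\vp(\eta_k)\big).
\]
Since $\zeta_k=C_kr_k/L$, this is the last inequality of the chain
\begin{equation}
-\la\lambda^*,r_k\ra\le f(\hat x_k)+\vp(\lambda^*)\le f(\hat x_k)+\vp(\eta_k)\le-\frac{C_k}{2L}\|r_k\|_2^2.\label{eq:chain}
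\end{equation}
The first is \eqref{eq:weak} with $u=r_k$, and the second is the optimality of $\lambda^*$. The left end is at least $-R\|r_k\|_2$. Comparing it with the right end gives $\|r_k\|_2\le2LR/C_k$, so the whole chain lies between $-2LR^2/C_k$ and $0$. By \eqref{eq:strong}, this proves \eqref{eq:rates}.

Finally, $C_k\ge(k+1)^2/4$ and $R\le R^2/R_j$. So the gap and the objective error are at most $8LR^2/(k+1)^2$ in absolute value, and $\|r_k^{(j)}\|_2\le8LR^2/(R_j(k+1)^2)$ for $j=1,2$. Both iteration bounds follow. \qed
\end{proof}

The two iteration bounds are exactly Theorem~1 of \cite{CDG}. The last paragraph of the proof shows that the constant $16$ can be lowered to $8$ and that $R^2/R_j$ can be replaced by $R$.

The proof in \cite{CDG} also suggests the tolerances $\tilde\e_f=\e_f$, $\tilde\e_{eq}=\min\{\e_{eq},\frac{\e_f}{2R_1}\}$ and $\tilde\e_{in}=\min\{\e_{in},\frac{\e_f}{2R_2}\}$, for which $N_{stop}=N$. With this choice the returned point is an $(\e_f,\e_{eq},\e_{in})$-solution even if the algorithm stops early, because at termination the left end of \eqref{eq:chain} is at least $-R_1\tilde\e_{eq}-R_2\tilde\e_{in}\ge-\e_f$.

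\section{Comparison with Existing Proofs}\label{S:comp}

The shortest earlier route to Theorem~\ref{Th} that we know is to specialize the argument of \cite[Theorems 2.9 and 2.10]{NN} to exact gradients and a zero starting point. Like the proof in \cite{CDG}, it needs the smoothness bound \eqref{eq:smooth} and the following further steps.
\begin{enumerate}
\item One proves by induction that
\[
C_k\vp(\eta_k)\le\min_{\lambda\in\Lambda}\Big\{\sum_{i=0}^k\alpha_i\big(\vp(\lambda_i)+\la\nabla\vp(\lambda_i),\lambda-\lambda_i\ra\big)+\tfrac L2\|\lambda\|_2^2\Big\}.
\]
The induction uses the growth of this model around its constrained minimizer, the convexity of $\vp$, and a change of variables that shrinks $\Lambda$ towards $\eta_{k-1}$ so that the two subproblems can be compared. Both papers quote this step.
\item One rewrites the model in primal terms and optimizes over the free multiplier $\lambda$. In \cite{CDG} this is done over an auxiliary bounded subset of $\Lambda$.
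\item One invokes strong duality to bound the objective error from below.
\end{enumerate}
In our proof, \eqref{eq:key}, \eqref{eq:tele} and one summation replace the first two steps. There is no model to maintain, no change of variables and no free multiplier. The strong duality in the third step is proved in one display, from the same two estimates \eqref{eq:weak} and \eqref{eq:step} that give \eqref{eq:tele}.

Several ingredients are known. The bound \eqref{eq:smooth} is the standard smoothness of the dual function \cite{Nes,DGN}. Controlling the violation by the norm of a multiplier through $u\le u_+$ is due to Nedi\'c and Ozdaglar \cite{NO}, for the dual subgradient method. Squared norms of multipliers are telescoped for the non-accelerated gradient method in \cite{NN,NP}, and the relation $g(x)\preceq Lh$ occurs in the proof of \cite[Lemma 2.5]{NP}. The last inequality of \eqref{eq:chain} is an excessive gap condition in the sense of \cite{NesGap,TC}, and the passage from it to \eqref{eq:rates} follows \cite{NN}.

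Expanding a square and telescoping is also the usual way to analyze accelerated methods with a single projection, as in \cite{BT}. If there are only equality constraints, then $\zeta_k=\zeta_{k-1}+\alpha_kh_k$, and \eqref{eq:tele} is a Lagrangian form of that computation. With inequality constraints this recursion fails in general. The step that we have not found in the literature is \eqref{eq:key}, which lets the same computation handle the two projections of Algorithm~\ref{alg}. It relies on the setting of the theorem, in which $\Lambda$ is a cone and the prox-function is Euclidean. Estimate sequences also cover general convex sets and prox-functions, about which we make no claim.

\section*{Conclusion}

We have proved the convergence theorem of \cite{CDG} in full, directly from the definitions. The sequence $\zeta_k$ is the rescaled constraint violation, and its norm obeys the elementary bound \eqref{eq:key}. Squaring and summing this bound leads to the single chain \eqref{eq:chain}, which controls the violation, the objective error and the duality gap together.

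\end{document}
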